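# Exponential Proof-Size Separation between Canonicalizing Flat and Hierarchical Theorem Provers

Claude

*Autonomous unpublished manuscript*

## Abstract

Agentic theorem provers plan lemmas so that one subproof can serve many branches. A tactic-level prover seems able to obtain the same saving without a plan, by merging identical goals and memoizing their proofs. Sonoda, Akiyama and Uezato (2026) separate the sample-size certificates of flat and hierarchical provers, but leave open whether a gap survives such perfect canonicalization. We show that an exponential gap survives, even with unlimited training data.

For every $k$ and $\varepsilon>0$, we construct explicit proof systems with at most $k+1$ actions per goal. Their theorems have proof DAGs of size at most $L$ and inlined length $L_{\rm flat}=2^{\Theta(L)}$. However a top-$k$ shortlist is assigned to each goal, almost every theorem has no shortlisted proof DAG smaller than $L_{\rm flat}^{1-\varepsilon}$. Size $L_{\rm flat}$ is always attainable. We also determine how much planning restores sharing, up to a logarithmic factor in the exponent. If a goal may pass $b\ge\log L$ bits to each subgoal, the worst-case proof size lies between $2^{\Omega(L/b)}$ and $2^{O(L\log b/b)}$.

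## 1 Introduction

Agentic theorem provers often lay out a graph of lemmas before running any tactic (Jiang et al., 2023; Harmonic, 2025). Sonoda, Akiyama and Uezato (2026), cited below as SAU, explain the benefit through reuse. A proof DAG with $L$ nodes can unfold into a trace of length $L_{\rm flat}=2^{\Theta(L)}$. Their sufficient sample size grows with $L_{\rm flat}$ for a flat student and with $L$ for a hierarchical one.

The flat student of SAU treats copies of a goal as distinct states, and it receives a horizon long enough for the unfolded trace. SAU caution that perfect canonicalization may remove their mechanism. The caveat matters because merging identical goals is standard. HyperTree Proof Search, for example, conditions its policy on a goal and stores all goals in one hypergraph (Lample et al., 2022). This leads to our question: *can a prover that ranks actions goal by goal, and never proves a goal twice, recover the sharing of a planned proof?*

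In the worst case it recovers almost none. A memo table helps only when two branches arrive at the same goal. If goals can be reduced in several correct ways, the branches must choose compatible reductions, and a single goal need not reveal which these are.

**Why a lower bound on proof size?** Omitting the teacher's action need not cause failure, since another action may give an equally short proof. Likewise, the failure of imitation says little about other learning rules (Appendix B). We therefore bound the smallest proof inside the best possible shortlists. This controls the success probability under a budget for every hypothesis class, sample size and search procedure.

**Contributions.**

- We prove that a canonicalizing top-$k$ student can need proofs of size $L_{\rm flat}^{1-\varepsilon}=2^{\Omega(L)}$, although every action is correct and at most one per goal is omitted. The bound is essentially optimal in both $L_{\rm flat}$ and $L$.
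- We prove a nearly tight trade-off between plan length and proof size. Polynomial size can require $\Omega(L/\log L)$ bits of plan, and $O(L)$ bits always suffice.
- We obtain a separation of actual success probabilities for two students with the same data and budget.

**Relation to prior work.** SAU compare two upper bounds and deny the flat student any reuse. We grant it free reuse and prove a lower bound. The closest combinatorial precedent is universal set cover (Jia et al., 2005), where the loss is at most linear in the size of the request. Appendix A gives further comparisons and credits.

**Notational Convention.** Logarithms are to base two, and $[w]=\{1,\dots,w\}$. For a subset $B$ of a finite set $\Omega$, write $\operatorname{dens}(B)=|B|/|\Omega|$. Asymptotic constants may depend on $k$ and $\varepsilon$.

## 2 Theorem Proving and Goal Systems

**Goal systems.** A *goal system* is a finite set of goals. Each goal $s$ has a nonempty finite set $\mathcal A(s)$ of actions, and each action has at most two *premises*, which are again goals. The premise relation is acyclic. An *axiom* is a goal whose only action has no premises.

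Reading actions as ground Horn clauses gives an ordinary proof system, and backward search in it is a deterministic verifier MDP. Every goal is provable. A general finite acyclic system with binary rules takes this form after unprovable goals, and the actions that need them, are discarded.

We use two building blocks. A *conjunction* of $w\ge2$ goals is a binary tree of $w-1$ goals with one action each. A *choice goal* has actions $0,\dots,k$, each with one premise.

**Proof DAGs and unfolding.** A *proof* $M$ of $s$ selects an action at $s$, and then one action at every goal reached through premises of selected actions. Its size $|M|$ is the number of distinct goals reached, including $s$. Its *inlined length* is the number of nodes in the tree obtained by copying every shared subproof at each use.

**Instances.** An *instance of size $L$* consists of a goal system, a distribution $q_0$ on goals called *theorems*, and a teacher proof $M_x$ with $|M_x|\le L$ for each theorem $x$. A family of instances is *explicit* if goals have names of length $\operatorname{poly}(L)$, and both premises and teacher proofs are computable in time $\operatorname{poly}(L)$.

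## 3 Common Assumptions

As in SAU, $\mathrm{SP}_T$ denotes the probability that a trained prover proves a fresh theorem $x\sim q_0$ within budget $T$.

**Assumption 1 (Fresh test theorem).** The trained student, including any random seed, is independent of the test theorem. It may depend arbitrarily on the goal system, on $q_0$ and on the teacher.

**Assumption 2 (Shortlisted search).** Search returns a proof that uses only shortlisted actions. A proof with more than $T$ distinct goals exceeds budget $T$.

Thus failed attempts, lookahead, value estimates and memo-table queries are all free. By Assumption 1, it suffices to prove lower bounds for each fixed deterministic student.

## 4 Setting 1: Hierarchical Teacher and Canonicalizing Flat Student

**Data Generation.** The teacher draws $x\sim q_0$ and produces $M_x$. The student may see any number of these proofs, either as DAGs or inlined.

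**Learning Protocol.** We take perfect canonicalization to mean that all occurrences of a goal form one state. A top-$k$ student therefore determines a *shortlist rule of width $k$*:
$$
\sigma(s)\subseteq\mathcal A(s),\qquad 1\le|\sigma(s)|\le k .
$$
Every such rule is allowed, whether or not it imitates the teacher.

**Test-Time Search.** A *$\sigma$-proof* is a proof whose action at each goal $s$ lies in $\sigma(s)$. Search may return the smallest $\sigma$-proof of the test theorem.

**Theorem 1 (Setting 1 lower bound).** *Fix $k\ge1$ and $\varepsilon\in(0,1)$. There are $\kappa>0$ and, for all large $L$, explicit instances of size $L$ with at most $k+1$ actions per goal such that:*

1. *Every teacher proof uses one axiom. All teacher proofs have the same inlined length $L_{\rm flat}\ge2^{\kappa L}$.*
2. *For every shortlist rule $\sigma$ of width $k$,*
$$
\mathbb P_{x\sim q_0}\bigl(x\text{ has a }\sigma\text{-proof with fewer than }L_{\rm flat}^{1-\varepsilon}\text{ distinct axioms}\bigr)\le L^{-1/(4k+5)} .
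$$

The theorem counts distinct axioms, so no further sharing of intermediate steps can reduce the cost. It also leaves little room for improvement.

**Proposition 1 (Setting 1 upper bounds).**

1. *Every goal system has a rule of width one under which each goal has a proof of size at most its smallest inlined length.*
2. *If goals have at most $k+1$ actions, there is a random rule $\sigma$ of width $k$ with the following property. For each goal with a proof of size at most $L$, the smallest $\sigma$-proof has expected size at most $k(1+1/k)^L$.*

Thus the power $1-\varepsilon$ cannot exceed one, and $\kappa$ must depend on $k$.

**Idea of the construction.** A choice goal hides the teacher's premise among $k$ decoys, so its shortlist must sometimes omit that premise. A conjunction of many such goals forces many detours. The difficulty is repetition: a student can steer its detours toward goals where it is never forced again.

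We divide the proof into phases. The teacher's target in a phase is independent of earlier detours, so steering cannot accumulate. Earlier detours are recorded in the decoys under independent masks, so different detours do not merge. A reliable phase needs a wide conjunction, which is expensive. We therefore place a smaller copy of the whole construction inside each phase, and these copies supply almost all of the growth.

## 5 Setting 2: Hierarchical Teacher and Student with Short Plans

The graph predictor of SAU supplies a whole DAG, while the student of Setting 1 carries no plan. Setting 2 interpolates between them.

**Data Generation.** The data are as in Setting 1.

**Learning Protocol.** A *$b$-bit rule of width $k$* acts on pairs $(s,\mu)$, where $\mu\in\{0,1\}^b$ is a *hint*. It specifies:

- an initial hint for each theorem;
- a shortlist $\sigma(s,\mu)$ of at most $k$ actions;
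- a hint for each premise of each shortlisted action, as a function of $s$, $\mu$, the action and the position of the premise.

**Test-Time Search.** Start from the theorem and its initial hint, and follow shortlisted actions to obtain the reachable pairs. A proof is *available* if its action at each goal $s$ lies in $\sigma(s,\mu)$ for some reachable $(s,\mu)$. In particular, a goal proved under one hint may be reused under any other.

**Theorem 2 (Setting 2 lower bound).** *For each $k\ge1$ there is $\kappa>0$ such that the following holds for $L\ge2$ and $\log L\le b\le\kappa L$. There is an explicit instance of size $L$, with at most $k+1$ actions per goal, on which every $b$-bit rule of width $k$ satisfies*
$$
\mathbb P_{x\sim q_0}\bigl(x\text{ has an available proof with fewer than }2^{\kappa L/b}\text{ distinct axioms}\bigr)\le2^{-b}.
$$

**Theorem 3 (Setting 2 upper bound).** *Suppose goals have at most $A$ actions and $b\ge(2n+1)\lceil\log(A+1)\rceil$ for an integer $n\ge1$. There is a $b$-bit rule of width one under which every goal with a proof of size at most $L$ has an available proof of size less than $(n+1)^{\lceil L/n\rceil}$.*

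For $A=k+1$ and $\log L\le b\le L$, the upper bound is $2^{O(L\log b/b)}$. The plan length needed to guarantee polynomial size is therefore between $\Omega(L/\log L)$ and $O(L)$.

Theorem 2 also covers students that see the address of a goal in the unfolded tree, as with the occurrence identifiers of SAU. In its instance an address takes at most $L/b$ bits. With $b=\lceil\sqrt L\rceil$ the address fits in the hint, so these students still need size $2^{\Omega(\sqrt L)}$.

## 6 Setting 3: Same Data and Budget, Two Students

**Data Generation.** Both students receive $N$ independent inlined teacher proofs from the instance of Theorem 1.

**Learning Protocols.** The flat student is any student of Setting 1. The hierarchical student has a finite class $H$ of maps from theorems to proofs, containing $x\mapsto M_x$. It merges equal goals in each trace and selects a map consistent with the resulting DAGs.

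**Test-Time Search.** Both students have budget $T$. The hierarchical student executes its predicted DAG, paying for one tactic and one block-closing action per goal.

**Corollary 1 (Setting 3 separation).** *Let $2L\le T<L_{\rm flat}^{1-\varepsilon}$ and $\alpha,\delta\in(0,1)$. For every $N$, the flat student has*
$$
\mathrm{SP}_T\le L^{-1/(4k+5)}.
$$
*If $N\ge\delta^{-1}\ln(|H|/\alpha)$, the hierarchical student has $\mathrm{SP}_T\ge1-\delta$ with probability at least $1-\alpha$.*

Throughout this exponentially wide range of budgets, no sample size gives the flat student constant success probability.

## 7 Discussion and Conclusion

SAU give the flat student a horizon of $L_{\rm flat}$. For students that rank actions goal by goal, canonicalization and memoization cannot in general reduce it to $L_{\rm flat}^{1-\varepsilon}$. Hierarchy therefore has a second role besides storing lemmas: it makes different branches ask for the same lemmas.

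Our instances lie outside the regime of small total top-$k$ loss assumed in Theorem 6 of SAU. Given a choice goal, the teacher's action is essentially uniform on $k+1$ possibilities. Some such loss is necessary. If the shortlists omit at most $\delta$ actions of $M_x$ in expectation, then $M_x$ itself is a $\sigma$-proof with probability at least $1-\delta$. Little loss is needed, however. Prefixing a chain of forced steps to the instance of size $n$ gives an instance of size $L$ with at most $n$ possible omissions. Its lower bound $2^{\Omega(n)}$ is superpolynomial once $n=\omega(\log L)$.

The restriction on context is also necessary. A policy that reads the original theorem can recompute $M_x$, and in our examples sibling goals reveal the teacher's premise. Our lower bounds do not apply to policies that read the theorem or all open goals. The factor $\log b$ between Theorems 2 and 3 remains open.

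## Appendix A: Related Work

**Lemmas and proof size.** Classical separations compare proofs that may reuse a result with proofs that may not (Boolos, 1984; Ben-Sasson et al., 2004). The example in SAU and the shared-lemma cost comparison of Yao et al. (2026) have the same form. Here both sides produce DAGs in the same system. To our knowledge, no superpolynomial lower bound was known for the best goal-by-goal shortlists.

**Universal optimization.** In universal set cover, each element is assigned a set before the requested elements are known (Jia et al., 2005; Grandoni et al., 2013). This is Setting 1 with $k=1$ and a single layer of choices, and our base gadget is an instance of that kind. Assigning each element its cheapest set loses at most a factor equal to the number of requests. The new step is Lemma 3, which multiplies such losses while the teacher's sizes only add.

**Finding small DAGs.** Minimum proof length is hard to approximate (Alekhnovich et al., 2001). E-graph extraction is a related NP-hard selection problem (Goharshady et al., 2024; Sun et al., 2024). These works concern computation for a given root. Our bounds allow unlimited computation, and the obstacle is that one rule must serve many roots.

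**Learning from demonstrations.** Length-independent guarantees are known for realizable demonstrators and for finite reward classes (Foster et al., 2024; Chen et al., 2025; Joshi et al., 2025). They do not conflict with our results. Our teacher is not a function of the current goal, and a learner that answers from the whole question is outside Setting 1.

**Borrowed techniques.** Lemma 1 extends the folklore fact that few vertices of a tournament have small out-degree. The masks are one-time pads. The recursion follows the pattern of code concatenation (Forney, 1966), and the parity rule below is familiar from hat-guessing puzzles. The positive half of Corollary 1 is the standard argument of Blumer et al. (1987).

## Appendix B: Example: Hiding the Teacher's Action Is Not Enough

Take goals $(j,z)$ with $z\in\{0,1\}^D$, and let $(D+1,z)$ be an axiom. For $j\le D$, the goal $(j,z)$ is the conjunction of $(j+1,z)$ and a choice goal that displays $z$ with bit $j$ erased. Its two actions fill in the bit and lead to the corresponding goal at level $j+1$.

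The teacher restores each bit and proves $(1,z)$ with $2D+1$ goals. For uniform $z$, exact goal-level imitation fills each bit uniformly at random. Even with memoization, it reaches $(3/2)^D$ axioms in expectation.

Now consider the rule that fills each bit so that the string has even parity. Every string it creates is restored correctly at all later levels. Its proof involves at most $D+1$ strings and has size $O(D^2)$. Thus a rule can produce small proofs while predicting the teacher no better than chance. The constructions below must defeat all such rules.

## Appendix C: Proofs for the Main Theorems

### C.1 Standing conventions

Random elements are uniform and independent unless specified otherwise. Bit strings are added coordinatewise modulo two. Goals with the same name are identical. Given a rule of width $k$, we fix at each choice goal one *excluded* action outside its shortlist.

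**Definition 1 (Gadget).** A *gadget* is a goal system with at most $k+1$ actions per goal and the following structure.

- Its axioms, called *exits*, form a set $Y=\{0,1\}^n$.
- A set $X$ of other goals is designated as its *entries*.
- Each entry $x$ has a teacher proof containing exactly one exit $y_*(x)$.
- The exit $y_*(x)$ is uniform when $x$ is uniform, and all teacher proofs unfold to trees of the same shape.

Its *length* $\ell$ is an upper bound on the number of non-exit goals in a teacher proof. Its *multiplicity* $W$ is the number of leaves of the unfolded tree.

**Definition 2 (Spreading).** A gadget is *$(S,p)$-spreading* if, for every rule $\sigma$ of width $k$ and every $B\subseteq Y$,
$$
\mathbb P_x\bigl(\text{some }\sigma\text{-proof of }x\text{ has fewer than }S\text{ exits outside }B\bigr)\le\operatorname{dens}(B)+p .
$$

When gadgets are composed, $B$ will be the set of exits from which the rest of the proof is cheap.

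### C.2 Setting 1: the base gadget

Let $\Omega$ be a finite set partitioned into classes. Let $\operatorname{ex}$ assign a position in $\{0,\dots,k\}$ to each tuple $v=(v_0,\dots,v_k)$ whose entries lie in one class.

A *draw around $u$* chooses a uniform position $h$, sets $v_h=u$, and chooses the other entries uniformly from the class of $u$. The draw is *forcing for $B\subseteq\Omega$* if $\operatorname{ex}(v)=h$ and $v_a\notin B$ for all $a\ne h$. Write $\theta(u)$ for the probability that a draw around $u$ is forcing.

**Lemma 1 (Few elements can be protected).** *For every $\alpha\in(0,1]$,*
$$
\mathbb P_u\Bigl(\theta(u)<\frac{\alpha^k}{k+1}\Bigr)\le\operatorname{dens}(B)+\alpha .
$$

*Proof.* Fix a class $C$. Let $U=\{u\in C\setminus B:\theta(u)<\alpha^k/(k+1)\}$ and $\nu=|U|/|C|$. If $u$ is uniform in $C$, then $v$ is uniform in $C^{k+1}$ and independent of $h$. Hence
$$
\frac{\nu^{k+1}}{k+1}=\mathbb P\bigl(v\in U^{k+1},\ \operatorname{ex}(v)=h\bigr)\le\mathbb E\bigl[\mathbf 1_U(u)\,\theta(u)\bigr]\le\frac{\nu\,\alpha^k}{k+1}.
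$$
Thus $\nu\le\alpha$. Average over the classes and add the density of $B$. ∎

**Lemma 2 (Base gadget).** *Let $p\in(0,1)$ and $\theta_0=(p/3)^k/(k+1)$. For every large $w$, there is a $(\theta_0w/2,\,p)$-spreading gadget of length $2w$ and multiplicity $w$.*

*Proof.* Take $Y$ with $|Y|\ge3(wk)^2/p$, regarded as one class. For each $v\in Y^{k+1}$, create a choice goal $O(v)$ whose action $a$ has the exit $v_a$ as its premise.

An entry consists of $u\in Y$ and $w$ draws $(h_i,v_i)$ around $u$. It is the conjunction of $O(v_1),\dots,O(v_w)$. At each choice goal, the teacher takes the first position holding $u$. This gives the stated length and multiplicity, with $y_*=u$.

Fix $\sigma$ and $B$, and let $\operatorname{ex}(v)$ be the excluded action at $O(v)$. By Lemma 1, $\theta(u)\ge\theta_0$ except with probability $\operatorname{dens}(B)+p/3$. For such $u$, the Chernoff bound gives at least $\theta_0w/2$ forcing draws, except with probability $e^{-\theta_0w/8}\le p/3$. The $wk$ decoys $v_{i,a}$ with $a\ne h_i$ are distinct, except with probability $p/3$.

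When all three events hold, every $\sigma$-proof contains a different exit outside $B$ for each forcing draw. ∎

### C.3 Setting 1: amplification

**Lemma 3 (Amplification).** *Let $G$ be an $(S,p)$-spreading gadget of length $\ell$ and multiplicity $W$, where $S\ge1$ and $p\le1/24$. Let $m\ge p^{-2}$ be an integer and put $w=(k+1)m^{2k+2}$. There is a gadget $G'$ with*
$$
\ell'=m(\ell+2w),\qquad W'=\bigl((W+1)w\bigr)^m
$$
*that is $\bigl(S^{(1-12p)m},\,5/m\bigr)$-spreading. Its goal names are longer than those of $G$ by a factor $m^{O(1)}$.*

*Proof.* Put $\beta=m^{-2}$ and $I=[w]\times\{0,\dots,k\}$. Let the set $\mathcal T$ of *tags* consist of all bit strings of length $\lceil\log(m^2|I|^2)\rceil$. Define spaces of *labels* and *registers* by
$$
V_0=\{0\},\qquad V_j=\mathcal T\times V_{j-1}\times Y,\qquad \Omega_j=V_j^{\,I}.
$$
For a label $e\in V_j$, let $\bar e\in\Omega_j$ have every coordinate equal to $e$. Partition $\Omega_j$ into the cosets $\{u+\bar e:e\in V_j\}$.

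**Step 1: construction.** An entry of $G'$ is specified by $z=(z_1,\dots,z_m)$, where $z_j=(x_j,\rho_j,u_j)$ and
$$
x_j\in X,\qquad \rho_j=(h_j,\tau_j,r_j)\in\{0,\dots,k\}^w\times\mathcal T^I\times Y^I,\qquad u_j\in\Omega_j .
$$
Put $u_0=0$, and write $z_{\ge j}$ and $z_{>j}$ for suffixes of $z$. Phase $j\in[m]$ has the following goals, for all values of their arguments. Here $c\in\Omega_{j-1}$ and $y\in Y$.

- For a tuple $v\in\Omega_j^{k+1}$, the choice goal $O_j(v,z_{>j})$ has premise $P_{j+1}(v_a,z_{>j})$ under action $a$.

- The goal $Q_j(c,y,\rho_j,u_j,z_{>j})$ is the conjunction of $O_j(v_i,z_{>j})$ over $i\in[w]$, where
$$
v_{i,a}=\begin{cases}u_j,&a=h_{j,i},\\ u_j+\bar e_{i,a},&a\ne h_{j,i},\end{cases}
\qquad e_{i,a}=\bigl(\tau_{j,i,a},\ c_{i,a},\ y+r_{j,i,a}\bigr). \tag{1}
$$

- For each $(c,\rho_j,u_j,z_{>j})$ there is a separate copy of $G$, in which exit $y$ is replaced by $Q_j(c,y,\rho_j,u_j,z_{>j})$. The index of this copy does not include $x_j$.

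- The goal $P_j(c,z_{\ge j})$ is the conjunction of the entry $x_j$ of that copy and the goal $Q_j(c,y_*(x_j),\rho_j,u_j,z_{>j})$.

The entries of $G'$ are the goals $P_1(0,z)$. Its exits are the goals $P_{m+1}(c)$, identified with $c\in\Omega_m$.

In each copy of $G$, the teacher follows its proof from $G$. At $O_j$ it takes the first position holding $u_j$. It therefore visits one copy of $G$ per phase and ends at the uniform exit $u_m$. A phase contributes at most $1+\ell+(w-1)+w$ goals and multiplies the number of unfolded leaves by $(W+1)w$.

A goal name consists of $O(m)$ registers, entries of $G$ and tuples $\rho_j$, together with at most one goal of $G$ and an index. Each register has $|I|$ labels, and each label has at most $m$ tags and exits of $G$. This proves the claims about length, multiplicity and names.

**Step 2: counting exits.** Fix $\sigma$ and $B\subseteq\Omega_m$. Define nonnegative integers backward, starting from $f_{m+1}(c)=\mathbf 1\{c\notin B\}$:
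$$
g_j(c,y,\rho_j,u_j,z_{>j})=\max_i\ \min_{a\ne h_{j,i}}f_{j+1}(v_{i,a},z_{>j}),
$$
$$
f_j(c,z_{\ge j})=\min_E\sum_{y\in E\cup\{y_*(x_j)\}}g_j(c,y,\rho_j,u_j,z_{>j}).
$$
The maximum is over those $i$ for which $h_{j,i}$ is the excluded action at $O_j(v_i,z_{>j})$. It is zero if there is no such $i$. The set $E$ ranges over the exit sets of $\sigma$-proofs of $x_j$ in the relevant copy of $G$.

Suppose that the $|I|$ tags within each phase of $z$ are distinct. We claim that every $\sigma$-proof $M$ of $P_1(0,z)$ has at least $f_1(0,z)$ exits outside $B$.

Call $e'\in V_j$ a *child of $e\in V_{j-1}$ through $y$* if
$$
e'=(\tau_{j,\iota},\ u_{j-1,\iota}+e,\ y+r_{j,\iota})\qquad\text{for some }\iota\in I.
$$
The tag determines $\iota$, so $e'$ determines both $e$ and $y$. The labels thus form a forest.

We show by downward induction that if $M$ contains $P_j(c,z_{\ge j})$ with $c=u_{j-1}+\bar e$, then it contains at least $f_j(c,z_{\ge j})$ exits $u_m+\overline{e''}\notin B$ with $e''$ descending from $e$. For $j=m+1$, take $e''=e$.

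For $j\le m$, let $E$ be the exit set of the proof of $x_j$ that $M$ induces in the copy of $G$. Then $M$ contains the goal $Q_j$ for every $y\in E\cup\{y_*(x_j)\}$. For each such $y$ with $g_j>0$, take a maximizing $i$. At $O_j(v_i,z_{>j})$, the proof must use an action $a\ne h_{j,i}$. Hence it contains $P_{j+1}(u_j+\bar e_{i,a},z_{>j})$, and $e_{i,a}$ is a child of $e$ through $y$. By induction this child contributes at least $g_j$ exits. Different $y$ give different children, whose descendants are disjoint. Summing proves the claim.

**Step 3: one phase.** For $j\in[m]$, let $t_j=t_j(u_j,z_{>j})$ be the largest integer $t$ such that
$$
\mathbb P_{c,y,\rho_j}(g_j<t)\le\beta .
$$
Here $c$ is uniform on all of $\Omega_{j-1}$. Also put $t_0=f_1(0,z)$.

First fix $(u_j,z_{>j})$. Then
$$
\mathbb P_{c,x_j,\rho_j}(f_j<t_j)\le\beta,\qquad \mathbb P_{c,x_j,\rho_j}(f_j<St_j)\le\beta+p. \tag{2}
$$
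The first inequality holds because the sum defining $f_j$ includes the uniform exit $y_*(x_j)$. For the second, also fix $(c,\rho_j)$ and let $B'=\{y:g_j<t_j\}$. Neither $B'$ nor the rule on this copy of $G$ depends on $x_j$. Spreading gives $f_j\ge St_j$, except with probability $\operatorname{dens}(B')+p$. The average of $\operatorname{dens}(B')$ over $(c,\rho_j)$ is at most $\beta$.

Next fix only $z_{>j}$ and a real number $t$. We claim that
$$
\mathbb P_{u_j}(t_j<t)\le\operatorname{dens}(B'')+\beta,\qquad B''=\{c'\in\Omega_j:f_{j+1}(c',z_{>j})<t\}. \tag{3}
$$
For uniform $(c,y,\rho_j)$, the labels $e_{i,a}$ in (1) are independent and uniform on $V_j$, and they are independent of $h_j$. So $v_1,\dots,v_w$ are independent draws around $u_j$. The excluded action at $O_j(v,z_{>j})$ is a function of $v$ alone.

By Lemma 1 with $\alpha=\beta$, each draw is forcing for $B''$ with probability at least $\beta^k/(k+1)$, except for a set of $u_j$ of density at most $\operatorname{dens}(B'')+\beta$. Outside that set, the probability that no draw is forcing is at most
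$$
\exp\bigl(-w\beta^k/(k+1)\bigr)=\exp(-m^2)\le\beta .
$$
A forcing draw gives $g_j\ge t$. Since $g_j$ is integer-valued, $t_j\ge t$ follows. This proves (3).

**Step 4: all phases.** Let $\mathcal F_j$ be generated by $(u_j,z_{>j})$. Then $\mathcal F_m\subseteq\dots\subseteq\mathcal F_0$, and $t_j$ is $\mathcal F_j$-measurable. Apply (3) with $t=t_{j+1}$ and with $t=St_{j+1}$, and average using (2) for phase $j+1$. This gives
$$
\mathbb P(t_j<t_{j+1}\mid\mathcal F_{j+1})\le2\beta,\qquad
\mathbb P(t_j<St_{j+1}\mid\mathcal F_{j+1})\le p+2\beta\le2p \tag{4}
$$
for $1\le j<m$. For $j=0$, the same bounds follow directly from (2), because $\Omega_0$ has one element. Moreover, (3) gives $\mathbb P(t_m<1)\le\operatorname{dens}(B)+\beta$.

Call an index $j\in\{0,\dots,m-1\}$ *slow* if $t_j<St_{j+1}$. Let $n=\lceil12pm\rceil\ge12\sqrt m$. By (4) and successive conditioning, the probability of at least $n$ slow indices is at most
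$$
\binom mn(2p)^n\le\Bigl(\frac{2\mathrm e\,pm}{n}\Bigr)^n\le2^{-n}\le\frac1m .
$$
The probability that $t_j<t_{j+1}$ for some $j$ is at most $2/m$. The probability of a repeated tag within some phase is at most $m|I|^2/|\mathcal T|\le1/m$.

Thus, except with probability $\operatorname{dens}(B)+5/m$, we have $t_m\ge1$, no step decreases the value, fewer than $12pm$ indices are slow, and Step 2 applies. Every $\sigma$-proof then has at least $t_0\ge S^{(1-12p)m}$ exits outside $B$. ∎

### C.4 Setting 1: the lower and upper bounds

*Proof of Theorem 1.* Choose $p_0\le\varepsilon/96$ with $1/p_0$ an integer. Put
$$
p_n=2^{-n}p_0,\qquad m_n=p_n^{-2},\qquad w_n=(k+1)m_n^{2k+2},\qquad \Pi_n=\prod_{i<n}m_i .
$$
Let $G_0$ be the gadget of Lemma 2 with $p=p_0$ and a large constant multiplicity $W_0$, chosen below. Obtain $G_{n+1}$ from $G_n$ by Lemma 3 with $m=m_n$. Since $5/m_n\le p_{n+1}$, each $G_n$ is $(S_n,p_n)$-spreading, where
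$$
\frac{\log S_{n+1}}{\Pi_{n+1}}=(1-12p_n)\frac{\log S_n}{\Pi_n}.
$$
Its length and multiplicity satisfy
$$
\frac{\ell_{n+1}}{\Pi_{n+1}}=\frac{\ell_n+2w_n}{\Pi_n},\qquad
\frac{\log W_n}{\Pi_n}\le\frac{\log W_{n+1}}{\Pi_{n+1}}\le\frac{\log W_n+\log(2w_n)}{\Pi_n}.
$$

We have $\Pi_n=2^{\Theta(n^2)}$ and $w_n=2^{O(n)}$, so $\sum_nw_n/\Pi_n$ converges. Also $\prod_n(1-12p_n)\ge1-24p_0\ge1-\varepsilon/4$, and $S_0=\theta_0W_0/2$. Hence there is a constant $C$, independent of $W_0$, with
$$
\frac{\log S_n}{\Pi_n}\ge(1-\varepsilon/4)(\log W_0-C),\qquad \log W_0\le\frac{\log W_n}{\Pi_n}\le\log W_0+C .
$$
Fixing $W_0$ large enough gives, uniformly in $n$,
$$
\log S_n\ge(1-\varepsilon/2)\log W_n,\qquad \log W_n=\Theta(\Pi_n),\qquad \ell_n=\Theta(\Pi_n). \tag{5}
$$

Now let $L$ be large and put $\zeta=1/(4k+4)$. Take the largest $n$ with $\ell_n\le L^{1-\zeta}$. Then $n=\Theta(\sqrt{\log L})$, so $m_n=L^{o(1)}$ and $\ell_n=L^{1-\zeta-o(1)}$. Apply Lemma 3 to $G_n$ with
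$$
m=\lfloor L/(2\ell_n)\rfloor=L^{\zeta+o(1)}\ge p_n^{-2}.
$$
Here $w=L^{1/2+o(1)}=o(\ell_n)$. The resulting teacher proofs therefore have at most $(1/2+o(1))L$ goals.

By (5), the multiplicity $W'$ and spreading parameter $S'$ of this gadget satisfy
$$
\log W'=(1+o(1))\,m\log W_n=\Theta(L),\qquad \log S'\ge(1-\varepsilon/2-o(1))\log W' .
$$
Every path in a teacher proof has at most $L$ goals, so $W'\le L_{\rm flat}\le LW'$. Thus $L_{\rm flat}=2^{\Theta(L)}$, and $S'\ge L_{\rm flat}^{1-\varepsilon}$ for large $L$.

Let $q_0$ be uniform on the entries and take $B=\emptyset$. The exceptional probability is at most $5/m\le L^{-1/(4k+5)}$.

Finally, goal names have length $(m\Pi_n)^{O(1)}=L^{O(1)}$. Premises and teacher actions are computed by comparisons, projections and additions of bit strings at each of the $O(\sqrt{\log L})$ nesting levels. The instances are therefore explicit. ∎

*Proof of Proposition 1.* For part 1, process the goals from the axioms upward. At each goal, choose an action minimizing the sum of the smallest inlined lengths of its premises. The resulting proofs have minimum inlined length, which bounds their size.

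For part 2, fix a smallest proof $M_s$ of each goal $s$, and let $a_s$ be its action at $s$. Independently at each goal with $k+1$ actions, exclude a uniformly chosen action other than $a_s$. Keep all other actions. Any given action is excluded with probability at most $1/k$.

Define $U(s)$ recursively. It consists of the goals of $M_s$, together with $U(s')$ for every $s'\in M_s$ at which the action of $M_s$ is excluded. Such an $s'$ differs from $s$. Each goal in $U(s)$ has a shortlisted action with all premises in $U(s)$, so $U(s)$ contains a $\sigma$-proof of $s$.

The set $U(s')$ depends only on exclusions strictly below $s'$, so it is independent of the exclusion at $s'$. List the goals of $M_s$ with premises first. The $i$th goal then has a proof of size at most $i$. If $F(n)$ is the maximum of $\mathbb E|U(s)|$ over goals with $|M_s|\le n$, we obtain
$$
F(n)\le n+\frac1k\sum_{i<n}F(i).
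$$
Induction gives $F(n)\le k\bigl((1+1/k)^n-1\bigr)$. ∎

### C.5 Setting 2: short plans

*Proof of Theorem 2.* Set
$$
w=4k(k+1)+5,\qquad d=8(k+1)b,\qquad D=\Bigl\lfloor\frac{L}{w(d+1)}\Bigr\rfloor,\qquad \gamma=2^{-3b}.
$$
With $\kappa=1/(18w(k+1))$, the condition $b\le\kappa L$ gives $D\ge\kappa L/b\ge1$. Let $R$ be the largest power of two not exceeding $(k+1)^d$, and put $\beta=\gamma^2/R$. Then
$$
\frac{2^bk^d}{R}\le\gamma^2,\qquad w\gamma^{w-1}\le\beta. \tag{6}
$$
The first inequality uses $(k/(k+1))^{k+1}\le1/2$, which bounds its left side by $2^{1-7b}$. The second follows from $R\le2^{kd}=2^{2b(w-5)}$ and $w\le2^{bw}$.

**Construction.** Let $\mathbb F$ be the field with $R$ elements. Since $R\ge w$, we may identify $[w]$ with a subset of $\mathbb F$. Define the vector spaces
$$
V_0=\{0\},\qquad V_j=\mathbb F^2\times V_{j-1},\qquad \Omega_j=V_j^{\,w}.
$$
As before, $\bar e\in\Omega_j$ repeats $e\in V_j$ in every coordinate, and $u_0=0$. For $j\in[D]$ there are the following goals.

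- For $c\in\Omega_{j-1}$, the goal $P_j(c,u_{\ge j})$ is the conjunction of $O_j(\Lambda_i,u_{>j})$ over $i\in[w]$, where
$$
\Lambda_i=\bigl\{u_j+\lambda\,\overline{(1,i,c_i)}:\lambda\in\mathbb F\bigr\}.
$$
A line is named by its direction and by its point with first scalar coordinate zero. The name therefore depends only on the line as a set.

- The goal $O_j(\Lambda,u_{>j})$ is the root of its own complete tree of choice goals, of depth $d$. Map the $(k+1)^d$ action words onto $\mathbb F$ by reading them as integers modulo $R$ and using a binary encoding of $\mathbb F$. Each word leads to $P_{j+1}(v,u_{>j})$, where $v$ is the point of $\Lambda$ with that first coordinate.

The goals $P_{D+1}(c)$ are axioms. The theorem is $P_1(0,u_1,\dots,u_D)$ with uniform $u_j\in\Omega_j$. The teacher selects $u_j$ on every line in phase $j$, using at most $D(w-1+wd)+1\le L$ goals. Names have polynomial length and transitions use only field arithmetic, so the instance is explicit. An address in the unfolded tree is determined by the goal and at most $D$ branch indices, which take at most $Dw\le L/b$ bits.

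**From hints to lists.** Fix a $b$-bit rule. Call a point $v\in\Lambda$ *listed* at $O_j(\Lambda,u_{>j})$ if shortlisted actions lead to it from this goal under some starting hint. At most $2^bk^d$ points are listed, and this set depends only on the goal.

An available proof containing $O_j(\Lambda,u_{>j})$ must leave its tree at a listed point. Indeed, its last action in the tree is shortlisted at a reachable pair, and every goal in the tree can be reached only through the root.

**Bad registers.** Define $B_j\subseteq\Omega_j$, depending only on $u_{>j}$, backward from $B_D=\emptyset$. Call $(i,\xi)\in[w]\times V_{j-1}$ *spoiled* if the line through $u_j$ in direction $\overline{(1,i,\xi)}$ has $u_j$ as a listed point or meets $B_j$. Let $B_{j-1}$ consist of those $c$ for which at least $w-1$ of the pairs $(i,c_i)$ are spoiled.

Fix $u_{>j}$ with $\operatorname{dens}(B_j)\le\beta$. The lines in any one direction partition $\Omega_j$ into sets of size $R$. By (6), each pair $(i,\xi)$ is therefore spoiled with probability at most
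$$
2^bk^d/R+R\beta\le2\gamma^2
$$
over $u_j$. By Markov's inequality and a union bound, except with probability $2w\gamma$, every $i$ has at most a $\gamma$ fraction of spoiled values $\xi$. The coordinates of a uniform $c$ are independent, so in this case
$$
\operatorname{dens}(B_{j-1})\le w\gamma^{w-1}\le\beta .
$$
Hence $\operatorname{dens}(B_0)\le\beta<1$, except with probability $2wD\gamma\le2L\,2^{-3b}\le2^{-b}$. Since $\Omega_0$ has one element, this means $B_0=\emptyset$.

**Counting axioms.** Suppose $B_0=\emptyset$, and let $M$ be an available proof. Let $E_j$ be the set of $e\in V_j$ such that $u_j+\bar e\notin B_j$ and $M$ contains $P_{j+1}(u_j+\bar e,u_{>j})$. Then $|E_0|=1$.

Each $e\in E_{j-1}$ has two unspoiled branches $i$. On each of them, $M$ selects a point that differs from $u_j$ and lies outside $B_j$. This gives a label
$$
e'=\lambda\,(1,\ i,\ u_{j-1,i}+e)\in E_j,\qquad\lambda\ne0 .
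$$
The label $e'$ determines $\lambda$, then $i$, and then $e$. Thus $|E_j|\ge2|E_{j-1}|$, and $M$ contains at least $2^D\ge2^{\kappa L/b}$ axioms. ∎

*Proof of Theorem 3.* A *plan at $s$* assigns actions to at most $n$ goals, each reachable from $s$ through assigned actions. To encode it, traverse it depth first from $s$. At each newly met goal, write its action, or a blank if it has none. At most $2n+1$ symbols are written, and they determine the plan given $s$. A plan therefore fits in a hint.

The initial plan is empty. At a goal $s$ with an empty plan, the rule takes a smallest proof $M_s$ and orders it so that every goal precedes its premises. It adopts the first $\min(n,|M_s|)$ goals, with their actions, as its plan. At every goal, the rule follows the current plan and passes to each premise the part of the plan reachable from that premise.

Let $F(r)$ be the largest number of distinct goals reached from an empty plan at a goal with $|M_s|\le r$. If $|M_s|\le n$, at most $n$ goals are reached. Otherwise the $n$ planned goals have at most $2n$ premise edges, and at least $n-1$ of these end inside the plan. So at most $n+1$ unplanned premises are reached, each with an empty plan. Their subproofs in $M_s$ avoid the planned goals and have size at most $r-n$. Thus, for $r>n$,
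$$
F(r)+1\le(n+1)\bigl(F(r-n)+1\bigr),
$$
which gives $F(L)<(n+1)^{\lceil L/n\rceil}$.

At each reached goal, select its action under any one reachable hint. All premises of that action are also reached. By acyclicity, this yields an available proof with at most $F(L)$ goals. ∎

### C.6 Setting 3: the two students

*Proof of Corollary 1.* Condition on the flat student's training data and seed. By Assumption 2, success requires a $\sigma$-proof with at most $T<L_{\rm flat}^{1-\varepsilon}$ goals. Assumption 1 and Theorem 1 give the first bound.

For the hierarchical student, merging equal goals in an inlined trace recovers $M_x$. A map in $H$ that disagrees with the teacher with probability greater than $\delta$ is consistent with all $N$ traces with probability at most $e^{-\delta N}$. By a union bound, no such map is consistent, except with probability $\alpha$. Whenever the selected map outputs $M_x$, the student succeeds within $2L\le T$ steps. ∎
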